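\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Outsourcing to a firm of unknown risk aversion:\\ Which priors guarantee a Nash equilibrium with trade?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Espinosa, Hillairet, Jourdain and Pontier, a firm either outsources an investment together with its debt, or issues the debt and outsources only the operations. It offers one affine contract. When the contractor's risk aversion is unknown, they left open the existence of a Nash equilibrium. We find exactly the priors for which a pure equilibrium with trade exists in every model satisfying a gains-from-trade condition. If the investment is outsourced, or if its quality does not raise operational costs, these are the priors under which risk tolerance is regular in Myerson's sense. In the remaining case, risk tolerance must have a monotone hazard rate. We then let the outsourcer, whose risk aversion is $u$, respond optimally only up to a factor. Over all priors on $(0,\bar v]$, the best factor that can be guaranteed is exactly $1+\bar v/u$ in the first case. In the second case no finite factor can be guaranteed, even with two types.
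\end{abstract}

\section{Introduction}

A government or a company that wants to keep a large investment off its books can ask a partner to finance and operate it. The rent paid to the partner shares the risk on operational costs, and it also determines how hard the partner works to reduce these costs. The right sharing depends on the partner's risk aversion, which is seldom known. A rent that few partners accept puts the project in danger, while a rent that all accept is expensive.

When the rent and the efforts are chosen simultaneously, the two decisions can chase each other. If the outsourcer expects high efforts, the project is valuable and it wants even a very risk averse partner to sign. It then takes over most of the risk, which removes the reason for high efforts. If it expects low efforts, it aims only at risk tolerant partners and leaves them much of the risk, so that they work hard. We ask which beliefs about the partner ensure that this process has a rest point.

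The question comes from Espinosa, Hillairet, Jourdain and Pontier \cite{EHJP}. They compare outsourcing of the debt (Situation 1) with debt issuance (Situation 2), and compute the Nash equilibria under complete information. Under incomplete information they give necessary conditions for a Nash equilibrium that the outsourcer prefers to no contract, and report that they found no sufficient condition (Section 3.4.2 and Theorem 9; we use the numbering of the arXiv version). We know of no later existence or non-existence result for this game. Subsequent work on public-private partnerships, such as \cite{HHMP}, lets the public party move first. So do Jullien, Salani\'e and Salani\'e \cite{JSS}, who screen privately known risk aversion under moral hazard. Anthropelos and Kardaras \cite{AK} study Nash equilibria of risk sharing between exponential agents, but the strategies there are reported beliefs and there is no effort. Fudenberg and Tirole \cite{FT} showed, for renegotiation, that a contract which responds to anticipated effort can be incompatible with a pure choice of high effort.

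This paper gives sufficient conditions on the prior and proves that they cannot be weakened. We keep the rules of \cite{EHJP}, namely pure strategies and a single affine contract. We take a finite penalty for rejection and assume a gains-from-trade condition, called viability. The results depend on the sign of the coefficient $\delta$ through which the quality of the investment lowers operational costs.
\begin{center}
\begin{tabular}{l|l|l}
 & every viable model has an & best approximation factor\\
 & equilibrium with trade iff & over priors on $(0,\bar v]$\\ \hline
Situation 1 & risk tolerance is regular & $1+\bar v/u$\\
Situation 2, $\delta\ge0$ & risk tolerance is regular & $1+\bar v/u$\\
Situation 2, $\delta<0$ & it has a monotone hazard rate & $+\infty$
\end{tabular}
\end{center}
In the last column, $u$ is the outsourcer's risk aversion, the contractor responds exactly, and the factor bounds what the outsourcer can obtain by deviating. The main work is in the counterexamples: one is built for \emph{every} prior outside the stated class.

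Several tools are classical. Efficient sharing between exponential utilities is due to Borch \cite{Bo} and Wilson \cite{Wi}. Regularity was introduced by Myerson \cite{My}; for its expression as convexity of the reciprocal survival function, see Ewerhart \cite{Ew}. Caplin and Nalebuff \cite{CN} used this convexity to obtain quasi-concave profits. Our existence proof for $\delta<0$ uses the principle that a map without downward jumps has a fixed point, as in Milgrom and Roberts \cite{MR}. It is close in spirit to the Cournot existence theorems of Novshek \cite{No} and Amir \cite{Am}, which allow non-convex costs. Novshek also proves a converse by choosing the firms' costs.

Section \ref{sec:pb} recalls the model and Section \ref{sec:res} states the results. Section \ref{sec:ex} gives a counterexample that can be checked by hand. The existence results are proved in Section \ref{sec:pos} and the non-existence results in Section \ref{sec:neg}.

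\section{Problem formulation}\label{sec:pb}

\subsection{Costs and revenue}

Firm $I$ is the outsourcer and firm $J$ the contractor. The quality $a$ of the investment, the effort $e$ and the maintenance $m$ are non-negative numbers. The operational cost and the rent paid to $J$ are
\[
C^{op}=\mu-\varphi(e)-\delta\psi(a),\qquad R=\alpha+\beta C^{op}+\gamma g(m),
\]
where $(\alpha,\beta,\gamma)\in\R_+\times\R\times\R_+$ is the contract. The amount borrowed is $D+a$, with $D>0$, at the rate $r_I\ge0$ or $r_J\geq 0$ of the borrower. Firm $I$ has benefits $b^a(a)$, $b^e(e)$, $b^m(m)$ and a debt aversion $f$. We make the assumptions of \cite{EHJP}. Call a function on $\R_+$ \emph{Inada} if it is continuous, increasing, concave and $C^1$ on $(0,\infty)$, with derivative $+\infty$ at $0$ and $0$ at infinity.
\begin{itemize}
\item The random variable $\mu$ is not constant, is bounded below by $\underline\mu$, and has all exponential moments.
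\item $\varphi,\psi\ge0$ are Inada and strictly concave, $\delta\in\R$, and $\varphi(\infty)+\delta^+\psi(\infty)<\underline\mu$. Moreover $(\varphi')^{-1}(x)\sim(\psi')^{-1}(x)$ as $x\to0$.
\item $g$ is Inada, strictly concave and positive somewhere. The functions $b^e,b^m\ge0$ are Inada.
\item $b^a\ge0$ is $C^1$, increasing, concave and bounded. The function $f$ is increasing and strictly convex, with $f'(\infty)=\infty$. The function $F(a)=b^a(a)-f((1+r_I)(D+a))$ satisfies $F'(0)\in(0,\infty]$.
\end{itemize}

\subsection{Optimization problems}

Firm $I$ chooses the contract and firm $J$ chooses $(e,m)$. In Situation 1, $J$ borrows and chooses $a$. In Situation 2, $I$ does so. We treat both at once by setting
\[
(N(a),d(a))=\begin{cases}\big(b^a(a),\,(1+r_J)(D+a)\big)&\text{in Situation 1},\\ \big(F(a),\,0\big)&\text{in Situation 2}.\end{cases}
\]
The two firms receive
\[
X_I=b^m(m)+b^e(e)-R,\qquad X_J=R-C^{op}-e-m-d(a).
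\]
Both have exponential utility. The risk aversion of $I$ is $u>0$. For $I$, the risk aversion of $J$ is a $(0,\infty)$-valued random variable $\cV$, independent of $\mu$, whose law is the \emph{prior}. A firm $J$ of type $v$ accepts if and only if $\E[\exp(-vX_J)]\le1$. If it refuses, $I$ gets $-p$, where $p\in\R$. Let $\mathcal A$ be the event that type $\cV$ accepts. The value of $I$ is then $\cG-p$, where
\[
\cG=\pr(\mathcal A)\,\big(p+N(a)-\E[\exp(-uX_I)]\big)
\]
is its \emph{gain} over having no contract. A \emph{model} is a choice of all the data above except $u$ and the prior.

Firm $J$ maximizes $X_J$ state by state, whatever its type. As in \cite{EHJP}, its best response is therefore
\begin{equation}\label{BRJ}
m^*(\gamma)=(g')^{-1}\Big(\frac1\gamma\Big),\quad e^*(\beta)=(\varphi')^{-1}\Big(\frac1{(1-\beta)^+}\Big),\quad a^*(\beta)=(\psi')^{-1}\Big(\frac{1+r_J}{(\delta(1-\beta))^+}\Big).
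\end{equation}
The last formula applies in Situation 1 only, and the inverses vanish at $+\infty$.

\begin{definition}
Let $\kappa\ge1$. A profile $(\alpha,\beta,\gamma,a,e,m)$ is a \emph{$\kappa$-equilibrium} if the controls of $J$ are given by \eqref{BRJ}, the gain $\cG$ is positive, and no change in the controls of $I$ alone gives a gain larger than $\kappa\cG$. A $1$-equilibrium is called a \emph{Nash equilibrium with trade}.
\end{definition}

Nash equilibria with trade are the equilibria considered in \cite[Theorem 9]{EHJP}.

\section{Main results}\label{sec:res}

\subsection{Risk tolerance and viability}

We index types by the relative risk tolerance $\tau=u/v$, and set
\[
Q(\tau)=\pr(u/\cV\ge\tau),\qquad \cT=\{\tau\ge0:Q(\tau)>0\},\qquad w=1/Q\ \text{ on }\cT .
\]
The function $Q$ is non-increasing and left-continuous, hence upper semicontinuous. Also $Q(0)=Q(0+)=1$ and $Q(\infty)=0$.

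\begin{definition}
The prior is \emph{regular} if $w$ is convex on the interval $\cT$. It is \emph{MHR} if $\ln w$ is convex on $\cT$.
\end{definition}

Neither property depends on $u$, and an MHR prior is regular. When risk tolerance has a smooth positive density on an interval, regularity says that its virtual value $\tau+Q(\tau)/Q'(\tau)$ is non-decreasing. MHR says that its hazard rate $-Q'/Q$ is non-decreasing. Since $v\mapsto v\,w(u/v)$ is convex exactly when $w$ is, the prior is regular if and only if
\begin{equation}\label{regv}
v\mapsto \frac{v}{\pr(\cV\le v)}\quad\text{is convex where it is finite}.
\end{equation}

Define
\begin{gather*}
L(x)=\ln\E[\exp(ux\mu)],\qquad \beta_\tau=\frac1{1+\tau},\qquad c(\tau)=(1+\tau)L(\beta_\tau),\qquad \Phi(\tau)=\exp c(\tau),\\
S(a,e,m)=b^m(m)-m+b^e(e)+\varphi(e)-e+\delta\psi(a)-d(a),
\end{gather*}
and $G(m)=g(m)/g'(m)-m$, with $G(0)=0$. By \cite[Lemma 1]{EHJP}, for $x\ge0$ we have $\{m:G(m)\le x\}=[0,G^{-1}(x)]$, where $G^{-1}$ is continuous and increasing.

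\begin{definition}
A model is \emph{viable} in a given situation if there are $\tau\in\cT\setminus\{0\}$ and $(a,e,m)$ such that $e=e^*(\beta_\tau)$, $G(m)\le e$, $a=a^*(\beta_\tau)$ in Situation 1, and
\begin{equation}\label{viable}
N(a)-\Phi(\tau)\exp(-uS(a,e,m))>-p .
\end{equation}
\end{definition}

The left-hand side of \eqref{viable}, maximized over $a$ in Situation 2, is the value of $I$ in the complete information Nash equilibrium with risk aversion $u/\tau$ and maintenance $m$. That equilibrium exists whenever $G(m)\le e$, for instance when $m=0$ \cite[Theorems 1 and 2]{EHJP}. Viability thus asks that one of these equilibria be better than no contract. It holds for all large $p$. Some condition of this kind is needed, since no gain is positive when $p\le-\sup N$.

\subsection{Nash equilibria}

\begin{theorem}\label{th:exist}
Let the model be viable in the situation considered. A Nash equilibrium with trade exists
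\begin{enumerate}
\item[(i)] in Situation 1, and in Situation 2 with $\delta\ge0$, if the prior is regular;
\item[(ii)] in Situation 2 with $\delta<0$, if the prior is MHR.
\end{enumerate}
\end{theorem}

No prior can be added to either class.

\begin{theorem}\label{th:non}
Fix $u>0$, $r_I,r_J\ge0$ and a prior.
\begin{enumerate}
\item[(i)] If the prior is not regular, then for every $\delta\in\R$ there is a model, viable in both situations, that has no Nash equilibrium with trade in either.
\item[(ii)] If the prior is regular but not MHR, there is a model with $\delta<0$, viable in both situations, that has a Nash equilibrium with trade in Situation 1 and none in Situation 2.
\end{enumerate}
In both cases $\mu$ can be taken to have two values.
\end{theorem}

The case $\delta<0$ is that of sophisticated equipment which is costly to run. When $I$ chooses the quality, it may then switch abruptly between a plain project offered to many types and an ambitious project offered to few. A monotone hazard rate makes such switches go in the direction that preserves a fixed point.

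\begin{remark}
The criteria are easy to apply.
\begin{itemize}
\item A prior with finite support and at least two types is never regular, because $w$ jumps inside $\cT$.
\item An exponential prior is regular by \eqref{regv}, since $x/(1-\exp(-x))=\frac x2+\frac x2\coth\frac x2$ is convex. It is not MHR, since $Q(\tau)$ decays like $1/\tau$.
\item The uniform prior on $[v_0,v_1]$ is regular, since the function in \eqref{regv} is $\max\{v,(v_1-v_0)v/(v-v_0)\}$. For $v_0<u/\tau<v_1$ one has $(\ln w)''(\tau)=v_0^2/(u-v_0\tau)^2-1/\tau^2$. So this prior is MHR if and only if $v_1\le2v_0$. With $\delta<0$, it always guarantees an equilibrium under outsourcing, and it does so under debt issuance exactly when $v_1\le 2v_0$.
\end{itemize}
These are guarantees over all viable models. A particular model may have an equilibrium under other priors.
\end{remark}

\subsection{Approximate equilibria}

We now drop all conditions on the shape of the prior.

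\begin{theorem}\label{th:upper}
Assume that $\cV\le\bar v$ almost surely, with $\bar v<\infty$. In Situation 1, and in Situation 2 with $\delta\ge0$, every viable model has a $(1+\bar v/u)$-equilibrium.
\end{theorem}

\begin{theorem}\label{th:lower}
Fix $u>0$, $r_I,r_J\ge0$ and $0<v_0<\bar v$.
\begin{enumerate}
\item[(i)] For every $\kappa\in[1,1+\bar v/u)$ and $\delta\in\R$, there are a prior on $\{v_0,\bar v\}$ and a model, viable in both situations, with no $\kappa$-equilibrium in either.
\item[(ii)] For every $\kappa\ge1$, there are a prior on $\{v_0,\bar v\}$ and a model with $\delta<0$, viable in both situations, with no $\kappa$-equilibrium in Situation 2.
\end{enumerate}
\end{theorem}

The fraction of its best-response gain that $I$ can be guaranteed in Theorem \ref{th:upper} is $u/(u+\bar v)$. This is the share of risk that type $\bar v$ bears under complete information. The lower bound does not depend on $v_0$, so it holds even for two arbitrarily close types.

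\section{Numerical example}\label{sec:ex}

Non-existence already occurs with the numerical data of \cite[Section 4]{EHJP}, after adding a constant to $b^e$. These data are $u=\delta=D=1$, $\mu$ uniform on $[1,2]$, $b^a(x)=x/(1+x)$ and $g(x)=b^m(x)=\sqrt x$. On $[0,1]$ they have $\varphi(x)=\psi(x)=\omega\sqrt x$, where $\omega=1/(3+3\pi/4)\in(0.186,0.187)$. We take $b^e(x)=10+\sqrt x$ and $p=r_J=0$, and we let $\cV$ equal $1$ or $9$ with probability $1/2$ each. Consider Situation 1.

Here $G(m)=m$, and $a^*(\beta)=e^*(\beta)=\omega^2(1-\beta)^2/4$ for $\beta\in[0,1]$. For all $\tau$,
\[
4.48<\exp(\E[\mu])\le\Phi(\tau)\le\E[\exp\mu]<4.68.
\]
Put $W=b^a(a)\exp S(a,e,m)$. By Lemmas \ref{lem:c} and \ref{lem:BR} below, a best response with positive gain has one of two forms. Either $\beta=9/10$ and both types accept, or $\beta=1/2$ and only type $1$ accepts. In each case the most risk averse type that accepts is indifferent. Up to the common factor $\exp(-S)$, the gains are $W-\Phi(1/9)$ and $(W-\Phi(1))/2$.

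Suppose that $J$ responds to $\beta=9/10$. Then $a=e<10^{-4}$ and $S<9.3$ for every $m$. Thus $W<1.1$ and the gain is negative.

Suppose that $J$ responds to the contract with $\beta=1/2$. Then $0.0021<a=e<0.0022$. The indifference of type $1$ and the constraint $\alpha\ge0$ give $m\le 2+e+a<2.01$, by \eqref{T} below. Hence $\sqrt m-m>-0.6$, $S>8.4$ and $W>8.8$. Firm $I$ strictly prefers to attract both types.

There is therefore no Nash equilibrium with trade. The last computation, with $m=0$, shows that the model is viable.

\section{Proofs of the existence results}\label{sec:pos}

\subsection{Best responses of firm $I$}

The function $L$ is smooth and strictly convex, with $L(0)=0$. So $\rho(x)=L(x)/x$, extended by $\rho(0)=u\E[\mu]$, is strictly increasing on $\R$. For $\tau>0$ set
\[
\ell(\tau,\beta)=\tau L\Big(\frac{1-\beta}\tau\Big)=(1-\beta)\rho\Big(\frac{1-\beta}\tau\Big)\ \ge\ u(1-\beta)\E[\mu].
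\]
This is non-increasing in $\tau$, and strictly decreasing if $\beta\ne1$. Let $\ell(0,\beta)=\operatorname{ess\,sup}u(1-\beta)\mu\le\infty$ be its limit as $\tau\downarrow0$. Finally set
\[
c(\tau,\beta)=\ell(\tau,\beta)+L(\beta),\qquad\Phi(\tau,\beta)=\exp c(\tau,\beta).
\]

\begin{lemma}\label{lem:c}
\begin{enumerate}
\item[(a)] The function $c(\tau,\beta)$ is lower semicontinuous on $\R_+\times\R$. For $\tau>0$ it is strictly convex in $\beta$.
\item[(b)] For $\tau\ge0$, the minimum of $c(\tau,\cdot)$ is $c(\tau)=\rho(\beta_\tau)$ and is attained only at $\beta_\tau$. Moreover $c'<0$ and $c''>0$.
\item[(c)] If $0<\sigma\le\tau$, then $c(\tau,\beta_\sigma)\le\beta_\sigma c(\sigma)+(1-\beta_\sigma)c(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $c(\tau,\beta)=\sup_{\eps>0}c(\tau+\eps,\beta)$, a supremum of continuous functions. Strict convexity follows from that of $L$.

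(b) For $\tau>0$, the derivative $L'(\beta)-L'((1-\beta)/\tau)$ vanishes only at $\beta_\tau$. For $\tau=0$ and $\beta\ne1$, we have $u\mu\le\ell(0,\beta)+u\beta\mu$, strictly with positive probability. Hence $c(0,\beta)>L(1)=c(0,1)$. The function $c(\tau)=\rho(\beta_\tau)$ decreases and $c''(\tau)=\beta_\tau^3L''(\beta_\tau)>0$, so $c'<0$.

(c) Since $(1-\beta_\sigma)/\tau\le(1-\beta_\tau)/\tau=\beta_\tau$,
\[
c(\tau,\beta_\sigma)=\beta_\sigma\rho(\beta_\sigma)+(1-\beta_\sigma)\rho\Big(\frac{1-\beta_\sigma}\tau\Big)\le\beta_\sigma c(\sigma)+(1-\beta_\sigma)\rho(\beta_\tau).\qedhere
\]
\end{proof}

For any profile we can write $X_J=t-(1-\beta)\mu$ and $X_I=S(a,e,m)-t-\beta\mu$, where the constant $t$ is determined by
\begin{equation}\label{T}
\alpha+\gamma g(m)-m=t-(1-\beta)\big(\varphi(e)+\delta\psi(a)\big)+e+d(a).
\end{equation}
When $m=m^*(\gamma)$, the left-hand side is $\alpha+G(m)$.

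\begin{lemma}\label{lem:BR}
\begin{enumerate}
\item[(a)] For a profile with positive gain, there is a threshold $\tau\in\cT$ such that $ut\ge\ell(\tau,\beta)$ and
\begin{equation}\label{gain}
\cG=Q(\tau)\big[p+N(a)-\exp(ut+L(\beta)-uS)\big]\le Q(\tau)\big[p+N(a)-\Phi(\tau,\beta)\exp(-uS)\big].
\end{equation}
\item[(b)] Let $\tau>0$ and $0<\beta<1$, or let $(\tau,\beta)=(0,1)$. For every $(a,e,m)$, some contract with slope $\beta$ has a gain equal to the right-hand side of \eqref{gain}. If $G(m)\le e$, it can be chosen with $m^*(\gamma)=m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Type $v$ accepts if and only if $ut\ge\ell(u/v,\beta)$. If some type accepts, the set $\{\tau'\ge0:ut\ge\ell(\tau',\beta)\}$ is a half-line $[\tau,\infty)$, and $\pr(\mathcal A)=Q(\tau)$. This gives (a).

For (b), take $t=\ell(\tau,\beta)/u$, whose threshold is $\tau$. Since $t\ge(1-\beta)\underline\mu$, the right-hand side $T$ of \eqref{T} is at least $e$. So $\gamma=0$ and $\alpha=T+m$ are admissible. If $G(m)\le e$, so are $\gamma=1/g'(m)$ and $\alpha=T-G(m)$.
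\end{proof}

\subsection{Reduction to one variable}\label{sec:red}

Consider a viable model and any prior. Let $\sigma_0>0$ be the value of $\tau$ in \eqref{viable}. For $\sigma\ge0$, put
\[
e_\sigma=e^*(\beta_\sigma),\qquad a_\sigma=a^*(\beta_\sigma),\qquad m_\sigma=\min\{m_1,G^{-1}(e_\sigma)\},
\]
where $m_1$ maximizes $b^m(m)-m$ on $[0,G^{-1}(e_{\sigma_0})]$. These functions of $\sigma$ are continuous and non-decreasing, and $G(m_\sigma)\le e_\sigma$. The function
\[
k(\sigma)=u\big[b^m(m_\sigma)-m_\sigma+b^e(e_\sigma)+\varphi(e_\sigma)-e_\sigma\big]
\]
is also continuous and non-decreasing. Indeed, $b^m(m)-m$ is non-decreasing on $[0,m_1]$ by concavity, and $\varphi'>1$ on $(0,e_\sigma]$. Define
\[
H(\sigma,y)=\begin{cases}p+b^a(a_\sigma)-\exp\big(y-k(\sigma)-u[\delta\psi(a_\sigma)-d(a_\sigma)]\big)&\text{in Situation 1},\\ H_0(y-k(\sigma))&\text{in Situation 2},\end{cases}
\]
where
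\[
H_0(z)=\max_{a\ge0}\big[p+F(a)-\exp(z-u\delta\psi(a))\big].
\]
The maximum is attained because $F(\infty)=-\infty$, so $H_0$ is strictly decreasing. It is a finite convex function of $\exp z$, hence continuous.

The function $H$ is thus continuous, strictly decreasing in $y$, and bounded above by $\bar H=p+\sup N\in(0,\infty)$. It is non-decreasing in $\sigma$. In Situation 1 this uses that $a_\sigma=0$ if $\delta\le0$, and that $\delta\psi'>1+r_J$ on $(0,a_\sigma]$ if $\delta>0$. Furthermore,
\begin{equation}\label{conc}
H(\sigma,\cdot)\text{ is concave in Situation 1, and in Situation 2 if }\delta\ge0.
\end{equation}
In the latter case, the bracket defining $H_0$ is jointly concave in $(a,z)$.

Let
\[
\Gamma(\sigma,\tau)=Q(\tau)H(\sigma,c(\tau)),\qquad\cB(\sigma)=\operatorname*{arg\,max}_{\tau\in\cT}\Gamma(\sigma,\tau).
\]
The function $\sigma\mapsto H(\sigma,c(\sigma))$ is continuous and strictly increasing, and it is positive at $\sigma_0$ by viability. Hence
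\[
\sigma_1=\min\{\sigma\ge0:H(\sigma,c(\sigma))\ge0\}
\]
satisfies $\sigma_1<\sigma_0$, and $\Gamma_0=\Gamma(\sigma_1,\sigma_0)$ is positive. Write $\{Q\ge\Gamma_0/\bar H\}=[0,\sigma_2]$. This interval is contained in $\cT$ and contains $\sigma_0$.

For $\sigma\ge\sigma_1$ we have $\Gamma(\sigma,\sigma_0)\ge\Gamma_0$, whereas $\Gamma(\sigma,\tau)<\Gamma_0$ for $\tau>\sigma_2$. The positive part of $\Gamma(\sigma,\cdot)$ is upper semicontinuous. So $\cB(\sigma)$ is a non-empty compact subset of $[0,\sigma_2]$, and the maximum is positive. Also
\begin{equation}\label{left}
\cB(\sigma_1)\subset[\sigma_1,\sigma_2],
\end{equation}
because either $\sigma_1=0$, or $H(\sigma_1,c(\tau))<0$ for all $\tau<\sigma_1$.

Suppose that $J$ plays $(e_\sigma,m_\sigma)$, together with $a_\sigma$ in Situation 1, for some $\sigma\ge\sigma_1$. By Lemmas \ref{lem:c} and \ref{lem:BR}, the best gain of $I$ is $\max_\tau\Gamma(\sigma,\tau)$. By Lemma \ref{lem:BR}(b), there is a contract with slope $\beta_\sigma$ to which these efforts are the best response, and whose gain is $\Gamma(\sigma,\sigma)$ (with an optimal $a$ in Situation 2). Consequently, any $\sigma\ge\sigma_1$ with $\sigma\in\cB(\sigma)$ yields a Nash equilibrium with trade.

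\subsection{Nash equilibria}

\begin{proof}[Proof of Theorem \ref{th:exist}]
In both cases $w$ is convex, so $Q$ is continuous inside $\cT$. It is continuous at the endpoints that belong to $\cT$, since it is left-continuous and $Q(0+)=Q(0)$. Thus $\cB$ has a closed graph over $[\sigma_1,\sigma_2]$. By \eqref{left}, we may define
\[
\hat\sigma=\max\{\sigma\in[\sigma_1,\sigma_2]:\max\cB(\sigma)\ge\sigma\},\qquad\tau^+=\max\cB(\hat\sigma).
\]
If $\tau^+=\hat\sigma$ we are done. Suppose that $\tau^+>\hat\sigma$, so that $\hat\sigma<\sigma_2$. Take $s_n\downarrow\hat\sigma$ in $(\hat\sigma,\sigma_2]$, and put $\tau_n=\max\cB(s_n)$. Then $\tau_n<s_n$.

(i) A limit point $\tau^-$ of $(\tau_n)$ lies in $\cB(\hat\sigma)$ and satisfies $\tau^-\le\hat\sigma$. Let $\lambda=\Gamma(\hat\sigma,\tau^+)>0$. Then
\[
\cB(\hat\sigma)=\{\tau\in\cT:H(\hat\sigma,c(\tau))-\lambda w(\tau)\ge0\}.
\]
The function in this formula is concave, because $c$ and $w$ are convex and $H(\hat\sigma,\cdot)$ is concave and decreasing. Hence $\cB(\hat\sigma)$ is an interval, and it contains $\hat\sigma$.

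(ii) We show that $\tau^+>\hat\sigma$ is impossible. The function $c^{-1}$ is convex, and $\ln Q$ is concave and non-increasing. So $\tilde Q=Q\circ c^{-1}$ is log-concave on $c(\cT)$. Put
\[
y^+=c(\tau^+),\qquad y_n=c(\tau_n),\qquad\Delta_n=k(s_n)-k(\hat\sigma)\ge0.
\]
We have $\Delta_n\to0$ and $y_n>c(s_n)\to c(\hat\sigma)>y^+$. Fix $n$ with $y^++\Delta_n<y_n$, and let $\tau'=c^{-1}(y_n-\Delta_n)$ and $\tau''=c^{-1}(y^++\Delta_n)$. Then
\[
\Gamma(\hat\sigma,\tau')=\tilde Q(y_n-\Delta_n)\,H_0(y_n-k(s_n)),\qquad
\Gamma(s_n,\tau'')=\tilde Q(y^++\Delta_n)\,H_0(y^+-k(\hat\sigma)).
\]
Both numbers are positive. By log-concavity, $\tilde Q(y_n-\Delta_n)\tilde Q(y^++\Delta_n)\ge\tilde Q(y_n)\tilde Q(y^+)$, and therefore
\[
\Gamma(\hat\sigma,\tau')\,\Gamma(s_n,\tau'')\ge\Gamma(\hat\sigma,\tau^+)\,\Gamma(s_n,\tau_n).
\]
Each factor on the left is at most the corresponding factor on the right, so $\tau''\in\cB(s_n)$. But $\tau''>\tau_n$, which contradicts the definition of $\tau_n$.
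\end{proof}

\subsection{Approximate equilibria}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\sigma=\max\{\sigma_1,u/\bar v\}$ and $\tau\in\cB(\sigma)$. Then $\tau\ge\sigma$. This is \eqref{left} if $\sigma=\sigma_1$. Otherwise $Q=1$ on $[0,\sigma]$, so that $\Gamma(\sigma,\cdot)$ is strictly increasing there.

Apply Lemma \ref{lem:BR}(b) with threshold $\tau$, slope $\beta_\sigma$ and the efforts indexed by $\sigma$, choosing $a$ optimally in Situation 2. In the resulting profile, $J$ plays its best response and $\cG=Q(\tau)H(\sigma,c(\tau,\beta_\sigma))$. Lemma \ref{lem:c}(c) and \eqref{conc} give
\[
\cG\ge Q(\tau)\big[\beta_\sigma H(\sigma,c(\sigma))+(1-\beta_\sigma)H(\sigma,c(\tau))\big]\ge(1-\beta_\sigma)\,\Gamma(\sigma,\tau),
\]
since $H(\sigma,c(\sigma))\ge0$. The best gain of $I$ against these efforts is $\Gamma(\sigma,\tau)>0$. Finally, $1-\beta_\sigma\ge u/(u+\bar v)$.
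\end{proof}

\section{Proofs of the non-existence results}\label{sec:neg}

All the counterexamples come from one family of models. In this family, the benefit of effort switches on as the slope falls below a chosen value $\beta_*$. The constraint $\alpha\ge0$ keeps the maintenance too small to offset the switch.

\subsection{A family of models}

Fix $u$, $r_I$, $r_J$, a prior, and a bounded non-constant $\mu$ with $\underline\mu>0$. Fix also $\beta_*\in(0,1)$, $\bar\xi>1$, and a penalty $p$ such that
\begin{equation}\label{ptau}
\Phi(\tau_0)<p\quad\text{for some }\tau_0\in\cT\setminus\{0\}.
\end{equation}
There are two more parameters. For models of the \emph{first kind}, $A=0$ and $\Theta=1$. For models of the \emph{second kind}, $A>0$ and $\Theta>1$. Put
\[
h(x)=\max\{p-x,\ p+A-\Theta x\},\qquad\chi(x)=\frac{\sqrt x}{1+\sqrt x}.
\]
For $n\ge2$, the model $\cM_n$ is given by
\begin{gather*}
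\varphi(x)=\psi(x)=\frac1{1-\beta_*}\int_0^x\min\{(ny)^{-1/n},(ny)^{-2}\}\,dy,\qquad g(x)=x^{1/n},\qquad D=\frac1n,\\
b^e(x)=\frac{\ln\bar\xi}u\,\chi(n^2x),\quad b^m(x)=\frac{\chi(x)}n,\quad b^a(x)=\Big(A+\frac1n\Big)\chi(\sqrt n\,x),\quad f(x)=\exp(x)-1 .
\end{gather*}
In the first kind, $\delta$ is any prescribed real number. In the second kind, $\delta=-\ln\Theta/(u\psi(\infty))<0$.

Direct computation gives
\begin{gather}
\frac2{n(1-\beta_*)}\le\varphi(\infty)\le\frac3{n(1-\beta_*)},\qquad 1-\frac{\psi(x)}{\psi(\infty)}\le\frac1{2nx}\quad\text{if }nx\ge1,\label{phin}\\
n\,(\varphi')^{-1}\Big(\frac1{r(1-\beta_*)}\Big)=\begin{cases}r^n&\text{if }0\le r\le1,\\ \sqrt r&\text{if }r\ge1.\end{cases}\label{en}
\end{gather}
In particular $\varphi(\infty)+\delta^+\psi(\infty)\to0$. Also $F'(0)=\infty$, so $\cM_n$ satisfies all the assumptions of Section \ref{sec:pb} for large $n$.

\begin{proposition}\label{prop:limit}
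For large $n$, the model $\cM_n$ is viable in both situations. Fix $\kappa\ge1$ and a situation, which must be Situation 2 for models of the second kind. Suppose that $\cM_n$ has a $\kappa$-equilibrium for infinitely many $n$. Then there are $\beta\in\R$, $\tau\in\cT$ and $\xi\in[1,\bar\xi]$ such that
\begin{gather}
\xi=\bar\xi\ \text{ if }\beta<\beta_*,\qquad\xi=1\ \text{ if }\beta>\beta_*,\label{switch}\\
\kappa\,Q(\tau)\,h\big(\Phi(\tau,\beta)/\xi\big)\ \ge\ \sup_{\tau'\in\cT}Q(\tau')\,h\big(\Phi(\tau')/\xi\big)\ >\ 0.\label{lim}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{en}, $e^*(\beta)=O(1/n)$ uniformly for bounded $\beta$. The same holds for $a^*(\beta)$ in the first kind. In the second kind, $a^*(\beta)=0$ for $\beta\le1$. To check viability, take $\tau=\tau_0$ and $m=0$, with $a=0$ in Situation 2. Then $N(a)\to0$ and $\liminf S\ge0$. So \eqref{ptau} implies \eqref{viable} for large $n$.

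Now consider a sequence of $\kappa$-equilibria, with controls, gains, thresholds and constants $t_n$ indexed by $n$. We pass to subsequences without changing notation.

\emph{Step 1: the slopes are bounded and the maintenance vanishes.} The functions $N$ and $S$ are bounded above uniformly in $n$. Since $\cG_n>0$, \eqref{gain} shows that $ut_n+L(\beta_n)$ is bounded above. We also have $t_n\ge(1-\beta_n)\E[\mu]$. Hence
\[
L(\beta_n)-u\beta_n\E[\mu]=\ln\E\big[\exp(u\beta_n(\mu-\E[\mu]))\big]
\]
is bounded above. As $\mu$ is not constant, $(\beta_n)$ is bounded, and then so is $(t_n)$. It follows that $e_n\to0$ and $d(a_n)\to0$. The function $|\delta|\psi$ is bounded uniformly in $n$, so the right-hand side of \eqref{T} is bounded. Since $\alpha_n\ge0$ and $G(m)=(n-1)m$, we get $m_n\to0$.

\emph{Step 2: the switch.} Write $\exp(-uS(a,e_n,m_n))=\theta_n(a)/\xi_n$, where
\[
\theta_n(a)=\exp\big(ud(a)-u\delta\psi(a)\big).
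\]
By Step 1 and \eqref{phin}, $\xi_n=\bar\xi^{\,\chi(n^2e_n)}+o(1)$. We may assume that $\beta_n\to\beta$ and $\xi_n\to\xi\in[1,\bar\xi]$. Apply \eqref{en} with $r=(1-\beta_n)^+/(1-\beta_*)$. If $\beta<\beta_*$, then $n^2e_n\ge n$ for large $n$. If $\beta>\beta_*$, then $n^2e_n\le nr_0^n$ for large $n$ and some $r_0<1$. This proves \eqref{switch}.

\emph{Step 3: deviations.} Fix $\tau'\in\cT$. By Lemma \ref{lem:BR}(b), firm $I$ can obtain
\[
Q(\tau')\big[p+N(a)-\theta_n(a)\Phi(\tau')/\xi_n\big],
\]
where $a=a_n$ in Situation 1 and $a$ is arbitrary in Situation 2. In Situation 1, $(N(a_n),\theta_n(a_n))\to(0,1)$. In Situation 2, the pair $(N(a),\theta_n(a))$ tends to $(0,1)$ for $a=0$. By \eqref{phin}, it tends to $(A,\Theta)$ for $a=n^{-1/4}$. In all cases,
\[
\liminf_n\kappa\cG_n\ge\sup_{\tau'\in\cT}Q(\tau')h(\Phi(\tau')/\xi)\ge Q(\tau_0)(p-\Phi(\tau_0))>0.
\]

\emph{Step 4: the equilibrium gain.} By Step 3, $Q(\tau_n)$ stays away from $0$. So we may assume that $\tau_n\to\tau$, and then $Q(\tau)\ge\limsup Q(\tau_n)>0$. We may also assume that $(na_n)$ is bounded or tends to infinity. In the first case, $\limsup N(a_n)\le0$ and $\liminf\theta_n(a_n)\ge1$. In the second, $\limsup N(a_n)\le A$ and $\theta_n(a_n)\to\Theta$. Both factors on the right-hand side of \eqref{gain} are positive, and $\Phi(\cdot,\cdot)$ is lower semicontinuous. It follows that $\Phi(\tau,\beta)<\infty$ and
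\[
\limsup_n\cG_n\le Q(\tau)h(\Phi(\tau,\beta)/\xi).
\]
Together with Step 3, this gives \eqref{lim}.
\end{proof}

Let $M(\xi)$ be the set of maximizers of $Q(\tau)h(\Phi(\tau)/\xi)$ over $\cT$.

\begin{corollary}\label{cor}
Suppose that $\beta_*=\beta_{\tau_*}$ for some $\tau_*>0$ such that
\begin{equation}\label{jump}
M(1)\subset(\tau_*,\infty),\qquad M(\bar\xi)\subset[0,\tau_*),\qquad\tau_*\notin M(\xi)\ \text{ for all }\xi\in[1,\bar\xi].
\end{equation}
Then for large $n$, the model $\cM_n$ has no Nash equilibrium with trade in Situation 2. If it is of the first kind, it has none in Situation 1 either.
\end{corollary}

\begin{proof}
Otherwise \eqref{switch} and \eqref{lim} hold with $\kappa=1$. Since $h$ is strictly decreasing, Lemma \ref{lem:c}(b) forces $\beta=\beta_\tau$ and $\tau\in M(\xi)$. If $\tau>\tau_*$, then $\beta<\beta_*$ and $\xi=\bar\xi$. If $\tau<\tau_*$, then $\xi=1$. These two cases and the case $\tau=\tau_*$ all contradict \eqref{jump}.
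\end{proof}

From now on we take $u\mu=1+KZ$, where $K>0$ and $Z$ is a Bernoulli variable with parameter $q\in(0,1)$. For fixed $q$ and $\tau\ge0$,
\begin{equation}\label{affine}
c(\tau)-1-K=(1+\tau)\ln\big(q+(1-q)\exp(-K\beta_\tau)\big)\ \longrightarrow\ (1+\tau)\ln q\qquad(K\to\infty).
\end{equation}
Thus the convexity of $c$, which helped in the existence proof, can be made negligible.

\subsection{Priors that are not regular}

\begin{proof}[Proof of Theorem \ref{th:non}(i)]
Since $w$ is not convex, there are $\tau_1<\tau_2$ in $\cT$ and $\lambda\in(0,1)$ such that $\tau_*=\lambda\tau_1+(1-\lambda)\tau_2$ satisfies
\[
w(\tau_*)>\lambda w(\tau_1)+(1-\lambda)w(\tau_2).
\]
As $w$ is non-decreasing, this implies $Q(\tau_1)>Q(\tau_*)$. Define $\lambda'\in(0,1)$ by $\Phi(\tau_*)=\lambda'\Phi(\tau_1)+(1-\lambda')\Phi(\tau_2)$. By \eqref{affine},
\[
\lim_{q\to1}\lim_{K\to\infty}\lambda'=\lim_{q\to1}\frac{q^{\tau_*}-q^{\tau_2}}{q^{\tau_1}-q^{\tau_2}}=\lambda.
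\]
We can therefore fix $q$ and $K$ so that
\begin{equation}\label{nonconv}
w(\tau_*)>\lambda'w(\tau_1)+(1-\lambda')w(\tau_2).
\end{equation}
Use models of the first kind, with $p=\Phi(\tau_*)$ and $\beta_*=\beta_{\tau_*}$. Then \eqref{ptau} holds with $\tau_0=\tau_2$. Choose $\bar\xi$ so large that $Q(\tau_1)(p-\Phi(\tau_1)/\bar\xi)>Q(\tau_*)p$.

We check \eqref{jump}. For $\xi=1$, only thresholds $\tau>\tau_*$ give a positive value. For $\xi=\bar\xi$, the threshold $\tau_1$ is strictly better than every $\tau\ge\tau_*$. Finally, suppose that $\tau_*\in M(\xi)$, and let $Y>0$ be the maximal value. Then $p-\Phi(\tau)/\xi\le Yw(\tau)$ on $\cT$, with equality at $\tau_*$. Averaging the inequalities at $\tau_1$ and $\tau_2$, with weights $\lambda'$ and $1-\lambda'$, contradicts \eqref{nonconv}. Corollary \ref{cor} applies.
\end{proof}

\subsection{Regular priors that are not MHR}

\begin{proof}[Proof of Theorem \ref{th:non}(ii)]
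\emph{Step 1: two thresholds.} The function $\ln w$ is continuous on $\cT$, locally Lipschitz in its interior, and not convex. So there are interior points $\tau_1<\tau_2$ at which $w$ is differentiable and the hazard rates $\eta_j=w'(\tau_j)/w(\tau_j)$ satisfy $\eta_1>\eta_2$. Since $w$ is non-decreasing and convex, $w'(\tau_2)\ge w'(\tau_1)>0$. Hence $\eta_2>0$.

Take $q=1/2$. In \eqref{affine}, convex functions converge to an affine function, so their derivatives converge to $-\ln2$ on $(0,\infty)$. Fix $K$ so large that
\begin{equation}\label{elast}
\frac{\eta_1}{|c'(\tau_1)|}>\frac{\eta_2}{|c'(\tau_2)|}.
\end{equation}
Define
\[
Y(W)=\sup_{\tau\in\cT}Q(\tau)(W-\Phi(\tau)),\qquad W_j=\Phi(\tau_j)\Big(1+\frac{|c'(\tau_j)|}{\eta_j}\Big),\qquad Y_j=Q(\tau_j)(W_j-\Phi(\tau_j))>0 .
\]
The function $W_j-\Phi-Y_jw$ is strictly concave on $\cT$, and it vanishes at $\tau_j$ together with its derivative. Thus $Y(W_j)=Y_j$, and $\tau_j$ is the only maximizer.

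For $W$ near $W_j$, the maximizers $\tau_W$ exist and stay in a compact subset of $\cT$, on which $Q$ is continuous. They therefore tend to $\tau_j$ as $W\to W_j$. From
\[
Q(\tau_j)(W-W_j)\le Y(W)-Y(W_j)\le Q(\tau_W)(W-W_j)
\]
we obtain $Y'(W_j)=Q(\tau_j)$.

\emph{Step 2: two projects.} At $W_1$ the threshold $\tau_1$ is strictly better than $\tau_2$, and at $W_2$ the reverse holds. Adding these inequalities gives $(Q(\tau_1)-Q(\tau_2))(W_1-W_2)>0$, so $W_1>W_2$. Consequently
\[
\frac{Y_1}{W_1}\ge Q(\tau_2)\Big(1-\frac{\Phi(\tau_2)}{W_1}\Big)>\frac{Y_2}{W_2}.
\]
Set $\Theta=Y_1/Y_2$. We have shown that $\Theta>W_1/W_2>1$.

The function $\Delta(s)=Y(sW_1)-\Theta Y(sW_2)$ vanishes at $s=1$. By \eqref{elast},
\[
\Delta'(1)=Y_1\Big(\frac{W_1}{W_1-\Phi(\tau_1)}-\frac{W_2}{W_2-\Phi(\tau_2)}\Big)=Y_1\Big(\frac{\eta_1}{|c'(\tau_1)|}-\frac{\eta_2}{|c'(\tau_2)|}\Big)>0.
\]
Let $\tau_*=(\tau_1+\tau_2)/2$. Choose $s_-<1<s_+$ so close to $1$ that
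\begin{itemize}
\item $\Delta(s_-)<0<\Delta(s_+)$ and $s_-W_1>\Phi(\tau_1)$;
\item for $s\in[s_-,s_+]$, all maximizers for $Y(sW_1)$ are smaller than $\tau_*$, and all maximizers for $Y(sW_2)$ are larger than $\tau_*$.
\end{itemize}

\emph{Step 3: the model.} Use models of the second kind, with this $\Theta$ and
\[
p=s_-W_1,\qquad A=s_-(\Theta W_2-W_1)>0,\qquad\bar\xi=s_+/s_-,\qquad\beta_*=\beta_{\tau_*}.
\]
Condition \eqref{ptau} holds with $\tau_0=\tau_1$. For $\xi\in[1,\bar\xi]$ and $s=\xi s_-$,
\[
\xi\,h(\Phi(\tau)/\xi)=\max\big\{sW_1-\Phi(\tau),\ \Theta(sW_2-\Phi(\tau))\big\}.
\]
Hence each element of $M(\xi)$ is a maximizer for $Y(sW_1)$ or for $Y(sW_2)$, and so differs from $\tau_*$. For $\xi=1$ it is a maximizer for $Y(s_-W_2)$, because $\Delta(s_-)<0$. For $\xi=\bar\xi$ it is a maximizer for $Y(s_+W_1)$, because $\Delta(s_+)>0$. This proves \eqref{jump}.

By Corollary \ref{cor}, for large $n$ there is no Nash equilibrium with trade in Situation 2. By Theorem \ref{th:exist}(i), there is one in Situation 1.
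\end{proof}

\subsection{Lower bounds for approximate equilibria}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\tau_1=u/\bar v$, $\tau_2=u/v_0$ and $\beta_j=\beta_{\tau_j}$, so that $\tau_1<\tau_2$ and $\beta_2<\beta_1<1$. Set
\[
p=\Phi(\tau_1),\qquad x_0=\Phi(\tau_2,\beta_1).
\]
By Lemma \ref{lem:c}(b) and the strict monotonicity of $\ell(\cdot,\beta_1)$, we have $\Phi(\tau_2)<x_0<p$.

\emph{Step 1: choice of $\mu$ and $h$.} We arrange that
\begin{equation}\label{hgap}
\kappa\,h(x_0)<h(\Phi(\tau_2))\qquad\text{and}\qquad h(x)\le0\ \text{ for }x\ge p.
\end{equation}

For (i), use models of the first kind, so that $h(x)=p-x$. For fixed $K$ and $x>0$, as $q\to0$,
\[
\rho(x)=1+q\,\zeta(x)+O(q^2),\qquad\text{where }\zeta(x)=\frac{\exp(Kx)-1}x.
\]
Let $x_1=(1-\beta_1)/\tau_2$, which lies in $(0,\beta_2)$. Then $c(\tau_1)-c(\tau_2,\beta_1)=(1-\beta_1)(\rho(\beta_1)-\rho(x_1))$. It follows that
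\[
\lim_{K\to\infty}\lim_{q\to0}\frac{p-x_0}{p-\Phi(\tau_2)}=\lim_{K\to\infty}(1-\beta_1)\frac{\zeta(\beta_1)-\zeta(x_1)}{\zeta(\beta_1)-\zeta(\beta_2)}=1-\beta_1=\frac u{u+\bar v}<\frac1\kappa.
\]
So \eqref{hgap} holds for suitable $K$ and $q$.

For (ii), take any $K$ and $q$. Use models of the second kind, with $A=\Theta x_0-p$ and $\Theta>p/x_0$. Then $h(x)=\max\{p-x,\Theta(x_0-x)\}$. We have $h(x_0)=p-x_0$ and $h(\Phi(\tau_2))\ge\Theta(x_0-\Phi(\tau_2))$. So \eqref{hgap} holds for large $\Theta$.

\emph{Step 2: choice of the switch and of the prior.} By continuity, there is $\beta_*\in(\beta_2,\beta_1)$ with $\kappa h(\Phi(\tau_2,\beta_*))<h(\Phi(\tau_2))$. By Lemma \ref{lem:c}(b), $\Phi(\tau_1,\beta_*)>p$. Choose $\bar\xi>1$ close to $1$, and then $\eps\in(0,1)$ small, so that
\begin{equation}\label{choice}
\Phi(\tau_1,\beta_*)>p\bar\xi,\qquad\kappa\,h\big(\Phi(\tau_2,\beta_*)/\bar\xi\big)<h(\Phi(\tau_2)),\qquad\kappa\eps(p+A)<h(p/\bar\xi).
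\end{equation}
Let $\pr(\cV=v_0)=\eps$ and $\pr(\cV=\bar v)=1-\eps$. Then $\cT=[0,\tau_2]$, with $Q=1$ on $[0,\tau_1]$ and $Q=\eps$ on $(\tau_1,\tau_2]$. Condition \eqref{ptau} holds with $\tau_0=\tau_2$.

\emph{Step 3: no triple satisfies \eqref{switch} and \eqref{lim}.} Suppose that $(\beta,\tau,\xi)$ does. Recall that $\Phi(\tau,\beta)$ is non-increasing in $\tau$, and that $\Phi(\tau_j,\cdot)$ is convex with minimum at $\beta_j$. There are four cases.
\begin{itemize}
\item If $\tau\le\tau_1$ and $\beta>\beta_*$, then $\xi=1$ and $\Phi(\tau,\beta)\ge p$. The left-hand side of \eqref{lim} is not positive.
\item If $\tau\le\tau_1$ and $\beta\le\beta_*$, then $\Phi(\tau,\beta)\ge\Phi(\tau_1,\beta_*)>p\xi$. Again the left-hand side is not positive.
\item If $\tau>\tau_1$ and $\beta\ge\beta_*$, the left-hand side is at most
\[
\kappa\eps\,h\big(\Phi(\tau_2,\beta_*)/\bar\xi\big)<\eps\,h(\Phi(\tau_2))\le Q(\tau_2)h(\Phi(\tau_2)/\xi).
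\]
\item If $\tau>\tau_1$ and $\beta<\beta_*$, then $\xi=\bar\xi$. The left-hand side is at most
\[
\kappa\eps(p+A)<h(p/\bar\xi)=Q(\tau_1)h(\Phi(\tau_1)/\xi).
\]
\end{itemize}
Each case contradicts \eqref{lim}. By Proposition \ref{prop:limit}, for large $n$ the model $\cM_n$ is viable and has no $\kappa$-equilibrium in the situations stated.
\end{proof}

\end{document}
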